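# A Chernoff–Savage Bound for Conditional-Risk Ordering, and Why It Holds Only from the Top Down

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah, Birmpa and Morrison (2026) order the variables of a linear structural equation model (SEM) by recursive regressions whose loss is the negative log-density of the noise. In their simulations with regular noise, this matched loss does at least as well as least squares in both directions of recursion. We ask how much of this observation can be proved. When edges are weak, the ratio of the sample sizes needed by the two losses is the same for every graph. We show that for top-down recursion it favors the matched loss under every regular non-Gaussian noise. The reason is a new sharp inequality: if a centered random variable $U$ has density $f$ and finite Fisher information $I$, then
$$\operatorname{Var}\big(\log f(U)\big)\le \tfrac14 I^2\operatorname{Var}(U^2),$$
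with equality only for Gaussians. No symmetry, unimodality or log-concavity is needed. We also construct examples that limit any extension. Bottom-up, the matched loss needs $16/5$ times as many samples as least squares under Laplace noise, and this factor is unbounded over log-concave noise. Top-down, it can have an exponentially larger error probability once an edge weight exceeds $\sqrt2$.

## 1 Introduction

A linear SEM describes a random vector $X\in\mathbb R^d$ by
$$X=\Lambda X+N, \tag{1}$$
where the support of $\Lambda$ is a directed acyclic graph (DAG) and $N$ has independent coordinates. If these coordinates share a variance, least-squares regressions reveal a topological order. One can repeatedly select a source (top-down; Chen et al., 2019) or repeatedly delete a sink (bottom-up; Ghoshal and Honorio, 2018).

**Choosing the loss.** When the noise variables share a known density $f$, Shah et al. (2026) replace the squared loss by the *matched loss* $-\log f$. They prove that the population top-down recursion is always correct if the entropy is finite, and that the bottom-up recursion is correct under a regularity condition. The advantage over least squares is supported by simulations, and its analysis is left open.

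This advantage does not follow from likelihood theory. The matched loss estimates regression coefficients efficiently, but the recursions compare the minimized *values* of the loss, and these comparisons are in general not likelihood ratio tests. Changing the loss changes both the gap between the values and their sampling noise.

**Our results.** We compute the asymptotic relative efficiency (ARE) of the matched loss with respect to least squares, for any fixed DAG with weak edges. Let $J\ge1$ be the standardized Fisher information of the noise, $W$ its kurtosis minus one, and $V$ the variance of its log-density. Then
$$\mathrm{ARE}^{\rm TD}=\frac{J^2W}{4V},\qquad \mathrm{ARE}^{\rm BU}=\frac{W}{4J^2V}. \tag{2}$$
Our main result is the lower bound $\mathrm{ARE}^{\rm TD}\ge1$, with equality exactly for Gaussian noise. We then show that the bound extends neither to the bottom-up direction nor to all edge strengths. It also cannot be upgraded to optimality: for every regular non-Gaussian density, some other loss is strictly more efficient. All statements concern the ordering step, with $d$ fixed and the regressions solved exactly.

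**Paper organization.** Sections 2 and 3 give background and notation. Section 4 states the results, and Section 5 evaluates them for standard densities. Appendix A proves the efficiency bound, and Appendix B contains the constructions.

## 2 Related Work

Peters and Bühlmann (2014) proved identifiability of Gaussian SEMs with equal variances, and Gao et al. (2022) studied their optimal sample complexity. Daskalakis et al. (2025) showed that the cost of ordering them grows as $b^{-4}$ in the smallest edge weight $b$. For non-Gaussian noise, Oh et al. (2025) give optimal rates in the dimension and in-degree. These results hold up to constants. The two losses compared here have the same rate, so the comparison depends on exact constants.

The form of our result follows Chernoff and Savage (1958), who proved that the normal-scores rank test is never less efficient than the $t$-test and ties with it only at the Gaussian. The functional in (2) is different and needs a different proof.

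The quantity $V$ is called the *varentropy*. For log-concave densities on the line, Bobkov and Madiman (2011) bounded it by a constant. The sharp bound $V\le1$ is due to Nguyen and to Wang; see Fradelizi et al. (2016). Fradelizi et al. (2020) extend it to $s$-concave densities and relate it to Fisher information. These bounds are not attained at the Gaussian, where $V=1/2$. The closest result we know is that of Bolley et al. (2018): for smooth strictly log-concave $f=e^{-\rho}$,
$$1/V\ge1+1/\mathbb E[\rho'^2/\rho''].$$
This is exact at the Gaussian but depends on positive curvature. To our knowledge, our inequality is new, and it requires no shape constraint.

Two tools in our proof are classical. One is the variational lower bound on Fisher information, used to obtain moment bounds by Jarrett (1984) and Brazitikos et al. (2026); we apply it with a rational test function. The other is the Hermite expansion with which de Bruijn (1967) sharpened the uncertainty principle.

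## 3 Notation

The coordinates of $N$ are independent copies of a variable $U$ with density $f$, mean zero, variance $\sigma^2$ and finite fourth moment. We write $\rho_f=-\log f$, $\psi=-f'/f$ and $I=\mathbb E\psi(U)^2$. The quantities
$$J=\sigma^2I,\qquad W=\operatorname{Var}(U^2)/\sigma^4,\qquad V=\operatorname{Var}\rho_f(U)$$
are invariant under rescaling. By the Cramér–Rao inequality $J\ge1$, with equality only for Gaussians. The standard normal density is $\phi$.

We call $f$ *regular* if it is positive and absolutely continuous, with $|\psi(u)|\le C(1+|u|)$ almost everywhere. Examples are the Laplace and logistic densities, Student densities with more than four degrees of freedom, and centered finite Gaussian mixtures. Regular densities satisfy condition (R1) of Shah et al., so both recursions are correct in the population. Statements about the recursions assume regularity; Lemma 4 and Theorem 6 do not.

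Given $n$ independent samples and a loss $\rho$, the empirical conditional risk is
$$\widehat{\mathcal R}(i\mid S)=\min_\beta\frac1n\sum_{k=1}^n\rho\big(X_i^{(k)}-\beta^\top X_S^{(k)}\big).$$
The top-down recursion starts from $S=\emptyset$ and repeatedly adds the vertex $i\notin S$ minimizing $\widehat{\mathcal R}(i\mid S)$. The bottom-up recursion starts from $T=\{1,\dots,d\}$, repeatedly deletes the vertex maximizing $\widehat{\mathcal R}(i\mid T\setminus\{i\})$, and reverses the order of deletion. A recursion *succeeds* if its output is a topological order.

## 4 The Efficiency of Conditional-Risk Ordering

### 4.1 Weak Edges and Efficacy

For a loss $\rho$, put
$$\tau=\mathbb E[U\rho'(U)],\qquad \eta=\sigma^2\,\mathbb E[\rho'(U)\psi(U)],\qquad s_\rho^2=\operatorname{Var}\rho(U).$$

**Definition 1 (Admissible loss).** A locally absolutely continuous loss $\rho$ is admissible if $|\rho'(u)|\le C(1+|u|)$ a.e., $\rho(u)\to\infty$ as $|u|\to\infty$, $\eta>0$, and
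$$\mathbb E\rho\Big(N_1+\sum_{j=2}^d a_jN_j\Big)>\mathbb E\rho(N_1)\quad\text{for all }a\ne0. \tag{3}$$

The squared loss $u^2/2$ is admissible, with $\tau=\eta=\sigma^2$ and $s_\rho^2=\sigma^4W/4$. So is the matched loss, with $\tau=1$, $\eta=J$ and $s_\rho^2=V$. For the matched loss, (3) is the argument of Shah et al.: cross-entropy is at least entropy, and adding independent noise strictly increases entropy.

Fix a nonzero matrix $A$ supported on a DAG. The *weak-edge limit* is
$$\Lambda=\varepsilon A,\qquad \varepsilon\to0,\qquad n\varepsilon^4\to\lambda\in(0,\infty). \tag{4}$$

**Lemma 2 (Local expansion).** *Let $\rho$ be admissible. Under (4), for every $S$ and $i\notin S$,*
$$\widehat{\mathcal R}(i\mid S)=\frac1n\sum_{k=1}^n\rho(N_i^{(k)})+\varepsilon^2\Big(\frac\eta2\sum_{j\notin S}A_{ij}^2-\frac{\tau^2}{2\eta}\sum_{j\in S}A_{ji}^2\Big)+o_P(n^{-1/2}).$$

The first sum in parentheses is the cost of omitted parents, and the second is the benefit of included children. For the matched loss, the second agrees with the population gap estimate of Shah et al. The curvature $\eta$ multiplies one term and divides the other. Accordingly, define the *efficacies*
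$$\mathcal E^{\rm TD}(\rho)=\frac{\eta^2}{4s_\rho^2},\qquad \mathcal E^{\rm BU}(\rho)=\frac{\tau^4}{4\eta^2s_\rho^2}.$$

Let $Z_1,\dots,Z_d$ be independent standard normal variables. Let $\pi_A(\theta)$ be the probability that the top-down recursion succeeds on the graph of $A$ when $\widehat{\mathcal R}(i\mid S)$ is replaced by $Z_i+\theta\sum_{j\notin S}A_{ij}^2$.

**Theorem 3 (Limiting success probability).** *The function $\pi_A$ is continuous and strictly increasing on $[0,\infty)$, with limit one. Under (4), the success probabilities of the top-down and bottom-up recursions with an admissible loss converge, respectively, to*
$$\pi_A\Big(\sqrt{\lambda\,\mathcal E^{\rm TD}(\rho)}\Big)\qquad\text{and}\qquad\pi_{A^\top}\Big(\sqrt{\lambda\,\mathcal E^{\rm BU}(\rho)}\Big).$$

Within either direction, two losses therefore reach the same success probability exactly when their sample sizes are inversely proportional to their efficacies. Least squares has efficacy $1/W$ in both directions. The matched loss has efficacies $J^2/(4V)$ and $1/(4J^2V)$. This proves (2).

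### 4.2 The Top-Down Direction

We must show that $4V\le J^2W$. The inequality is tight to first order at the Gaussian. To see this, take $f=\phi\,(1+tg)$ with $g$ even, smooth and compactly supported, $\int g\phi=\int x^2g\phi=0$ and $\int x^4g\phi=1$. Then
$$J=1+O(t^2),\qquad W=2+t,\qquad 4V=2+t+O(t^2).$$
A proof must therefore cancel the first-order terms of $V$ and $W$ exactly. We use two lemmas.

**Lemma 4 (Small kurtosis forces large information).** *If $f$ is absolutely continuous and $I<\infty$, then $W\ge3/(J+2)$.*

**Lemma 5 (Pointwise remainder bound).** *If $x,z\in\mathbb R$ and $4z\le x^2+5/4$, then*
$$4z^2e^{2z}+(1-x^2)\big(2ze^{2z}-e^{2z}+1\big)\le(8-x^2)(e^z-1)^2.$$

With $e^{2z}=f/\phi$, the left side is what remains after the cancellation. Lemma 5 bounds it by a weighted Hellinger distance, which we control through the Hermite coefficients of $\sqrt f$. Lemma 4 shows that the factor $J^2$ leaves enough room to absorb the result.

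**Theorem 6 (Sharp varentropy inequality).** *Let $f$ be any absolutely continuous density with mean zero, finite fourth moment and finite Fisher information. Then*
$$4V\le J^2W-\tfrac1{40}\big(\sqrt J-1\big).$$
*In particular $\operatorname{Var}(\log f(U))\le\frac14I^2\operatorname{Var}(U^2)$, with equality if and only if $f$ is Gaussian.*

Theorems 3 and 6 together give the efficiency bound.

**Corollary 7 (Chernoff–Savage bound).** *For every regular density, $\mathrm{ARE}^{\rm TD}\ge1$, with equality only for Gaussians. If the noise is not Gaussian, then for every $A$ and $\lambda$ the matched top-down recursion has a strictly larger limiting success probability than its least-squares counterpart.*

### 4.3 The Bottom-Up Direction: The Bound Is Lost

By (2), $\mathrm{ARE}^{\rm BU}=J^{-4}\mathrm{ARE}^{\rm TD}$. Suppose that reversing all edges gives an isomorphic weighted graph, as for a chain with equal weights. Then the two least-squares recursions tie, while the matched bottom-up recursion needs $J^4$ times as many samples as the matched top-down one.

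Shah et al. attribute the advantage of top-down recursion under regular noise to its smaller early regressions. The factor $J^4$ is a separate effect, already present with two vertices. It can outweigh the whole benefit of matching.

**Proposition 8 (No bottom-up bound).** *For Laplace noise, $\mathrm{ARE}^{\rm BU}=5/16$. The infimum of $\mathrm{ARE}^{\rm BU}$ over smooth, regular, log-concave densities is zero.*

### 4.4 Two Limits on the Top-Down Bound

One might hope that Corollary 7 holds at every edge strength, with error exponents in place of efficacies. It does not.

**Proposition 9 (Reversal at strong edges).** *Let $X_1=N_1$ and $X_2=bX_1+N_2$ with $|b|>\sqrt2$. There is a smooth, symmetric, regular density for which the top-down error probabilities satisfy*
$$\lim_{n\to\infty}\frac1n\log\frac{\mathbb P(\text{matched loss errs})}{\mathbb P(\text{least squares errs})}>0.$$

Nor is the matched loss the best choice at weak edges.

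**Proposition 10 (Matching is not optimal).** *For every regular non-Gaussian $f$ there is a smooth compactly supported $g$ such that $\rho_f+g$ is admissible and $\mathcal E^{\rm TD}(\rho_f+g)>\mathcal E^{\rm TD}(\rho_f)$.*

## 5 Examples

The table evaluates (2) from closed forms. Values above one favor the matched loss.

| Noise | $J$ | $W$ | $V$ | $\mathrm{ARE}^{\rm TD}$ | $\mathrm{ARE}^{\rm BU}$ |
|---|---|---|---|---|---|
| Gaussian | $1$ | $2$ | $1/2$ | $1$ | $1$ |
| Logistic | $\pi^2/9$ | $16/5$ | $4-\pi^2/3$ | $1.35$ | $0.94$ |
| Student-$t_5$ | $5/4$ | $8$ | $3\pi^2-115/4$ | $3.64$ | $1.49$ |
| Laplace | $2$ | $5$ | $1$ | $5$ | $5/16$ |

Under Laplace noise, matching divides the required sample size by $5$ top-down and multiplies it by $3.2$ bottom-up. This does not contradict the simulations of Shah et al. They use weights of magnitude between $0.5$ and $2$, and their error measure also reflects coefficient estimation.

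## 6 Conclusion

At weak edges, matching the loss to the noise improves top-down ordering for every graph and every regular non-Gaussian density. The constant one in this efficiency bound is sharp. No positive constant works bottom-up, and the top-down comparison can reverse at strong edges.

Two questions remain open. We do not know whether there is a universal $b_0>0$ below which the matched top-down error exponent is always at least that of least squares. Proposition 9 shows that any such $b_0$ is at most $\sqrt2$. We also do not know the smallest exponent $\gamma$ for which $4V\le J^\gamma W$ always holds.

## Appendix A: Proofs

We use three standard consequences of $I<\infty$:

- $\sqrt f$ is locally absolutely continuous, and $4\int((\sqrt f)')^2=I$.
- $f$ vanishes at infinity, and $\sup f\le\frac12\int|f'|\le\frac12\sqrt I$.
- $\mathbb E[\psi(U)B(U)]=\mathbb EB'(U)$ for every $C^1$ function $B$ with bounded derivative.

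### A.1 Proof of Lemma 2

For $a\in\mathbb R^d$, let $F(a)=\mathbb E\rho(N_i+a^\top N)$, and let $F_n(a)$ be its sample version. Define $a(\beta)$ by $X_i-\beta^\top X_S=N_i+a(\beta)^\top N$.

*Population expansion.* The function $m(y)=\mathbb E\rho(U+y)$ satisfies
$$m''(y)=-\int\rho'(u)f'(u-y)\,du.$$
Also let $k(r,y)=\mathbb E[U\rho'(rU+y)]$. Both $f'(u)$ and $uf(u)$ lie in $L^1((1+|u|)\,du)$, on which translations and dilations act continuously. Hence $m''$ and $k$ are continuous and bounded by $C(1+|y|)$, for $r$ near one.

With $Y=\sum_{j\ne i}a_jN_j$, we have
$$F(a)=\mathbb E\,m(Y)+a_i\int_0^1\mathbb E\,k(1+ta_i,Y)\,dt.$$
Since $\mathbb EY=0$, $\sigma^2m''(0)=\eta$ and $k(1,0)=\tau$, Taylor's theorem and dominated convergence give
$$F(a)=F(0)+\tau a_i+\tfrac\eta2|a_{-i}|^2+o\big(|a_i|+|a_{-i}|^2\big). \tag{5}$$

*Localization.* For $c\ne0$ and $t>0$, we have $\mathbb P(|c^\top N|\le t)\le2t\sqrt d\,\sup f/|c|$. Slabs form a VC class, so their empirical probabilities converge uniformly. The loss is bounded below and tends to infinity. Thus, for some $R$, with probability tending to one,
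$$\inf_{|a|\ge R}F_n(a)>F(0)+1.$$

On $|a|\le R$, the functions $\rho(N_i+a^\top N)$ are Lipschitz in $a$ with the square-integrable constant $C(1+|N|^2)$. Such a class is Donsker (van der Vaart, 1998, Example 19.7). In particular, $F_n\to F$ uniformly there, and $\sqrt n(F_n-F)$ is asymptotically equicontinuous.

As $\varepsilon\to0$, we have $a(\beta)=-\beta+O(\varepsilon(1+|\beta|))$, where $\beta$ is extended by zeros outside $S$. By (3), the empirical minimizer therefore tends to zero in probability. Choose $r_n\to0$ so slowly that $r_n/\varepsilon\to\infty$ and the minimizer has norm at most $r_n$ with probability tending to one. Equicontinuity gives
$$\widehat{\mathcal R}(i\mid S)=F_n(0)+\inf_{|\beta|\le r_n}\{F(a(\beta))-F(0)\}+o_P(n^{-1/2}).$$

*Minimization.* Put $\beta=-\varepsilon x$. The matrix $(\mathrm{Id}-\varepsilon A)^{-1}$ equals $\mathrm{Id}+\varepsilon A+O(\varepsilon^2)$, and it has unit diagonal by acyclicity. Hence
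$$a_i=\varepsilon^2\sum_{j\in S}x_jA_{ji}+O(\varepsilon^3|x|),\qquad a_j=\varepsilon(x_j+A_{ij})+O\big(\varepsilon^2(1+|x|)\big)\quad(j\ne i).$$
By (5), uniformly over $|\beta|\le r_n$,
$$\frac{F(a(\beta))-F(0)}{\varepsilon^2}=\frac\eta2\sum_{j\notin S}A_{ij}^2+\sum_{j\in S}\Big\{\tau x_jA_{ji}+\frac\eta2(x_j+A_{ij})^2\Big\}+o(1)\,(1+|x|^2).$$
Because $A_{ij}A_{ji}=0$, each expression in braces has minimum $-\tau^2A_{ji}^2/(2\eta)$. Since $\eta>0$, the remainder changes the infimum by $o(1)$. ∎

### A.2 Proof of Theorem 3

Given $Z$, form an order $t_1,\dots,t_d$ by always taking the remaining source with the smallest $Z_i$. Let $S_k=\{t_1,\dots,t_{k-1}\}$. The recursion defining $\pi_A$ succeeds exactly when it follows this order. Apart from a null event, this happens when
$$\theta>\theta^*(Z):=\max_{k,i}\frac{Z_{t_k}-Z_i}{\sum_{j\notin S_k}A_{ij}^2},$$
where $i\notin S_k$ ranges over vertices with a parent outside $S_k$.

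The variable $\theta^*$ is finite. It has no atoms, since it always equals one of finitely many nondegenerate Gaussian variables. It is positively homogeneous in $Z$, and it is positive whenever a non-source has the smallest $Z_i$. Writing $Z$ in polar coordinates shows that $\theta^*$ charges every interval in $(0,\infty)$. This proves the claims about $\pi_A$.

Before the top-down recursion first errs, no candidate has a child in $S$, so the sum over children in Lemma 2 vanishes. Before the bottom-up recursion first errs, every candidate is regressed on all its parents, so the sum over parents vanishes.

We have $s_\rho>0$, since otherwise $\eta=0$. The standardized averages of $\rho(N_i^{(k)})$ converge jointly to $Z$. Success is determined by finitely many comparisons, whose limits tie with probability zero. The continuous mapping theorem gives the top-down limit. Replacing $Z$ by $-Z$ and $A$ by $A^\top$ gives the bottom-up limit. ∎

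### A.3 Proof of Lemma 4

Scale so that $\sigma=1$. Put $\delta=J-1$ and $\chi=\psi(U)-U$, so that $\mathbb E\chi^2=\delta$ and $\mathbb E[\chi U]=0$. Let
$$B(x)=\frac{x(x^2-1)}{x^2+3},\qquad T=U^2-1,\qquad Y=\frac1{T+4},\qquad m_j=\mathbb E[T^2Y^j].$$
With $B$ and $B'$ evaluated at $U$, direct calculation gives
$$UB=\tfrac14T+\tfrac34T^2Y,\qquad B^2=T^2Y-3T^2Y^2,$$
$$B'-UB=\tfrac12+\tfrac14T-\tfrac54T^2Y-\tfrac32T^2Y^2.$$
Thus $\widetilde B=B-\frac34m_1U$ satisfies
$$\mathbb E[\chi\widetilde B]=\tfrac12-\tfrac54m_1-\tfrac32m_2,\qquad \mathbb E\widetilde B^2=m_1-3m_2-\tfrac9{16}m_1^2.$$
For $\mu>1$, expanding $\mathbb E(\chi-\mu\widetilde B)^2\ge0$ yields
$$\delta\ge\mu-\mu(\mu+\tfrac52)m_1+3\mu(\mu-1)m_2+\tfrac9{16}\mu^2m_1^2.$$

Cauchy–Schwarz gives $m_2\ge m_1^2/W$, and $\frac9{16}\mu^2\ge\frac12\mu(\mu-1)$. Setting $r=1/W+1/6$ and minimizing over $m_1$, we obtain
$$\delta\ge\mu-\mu(\mu+\tfrac52)m_1+3\mu(\mu-1)r\,m_1^2\ge\mu-\frac{\mu(\mu+5/2)^2}{12(\mu-1)r}.$$
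Take $\mu=2\delta+\frac92$. Then $\mu+\frac52=2(\delta+\frac72)$ and $(\mu-1)(\mu-\delta)=\mu(\delta+\frac72)+\delta$. Therefore
$$r\le\frac{\mu(\mu+5/2)^2}{12(\mu-1)(\mu-\delta)}\le\frac{\delta+7/2}{3},$$
which says that $1/W\le(J+2)/3$. ∎

### A.4 Proof of Lemma 5

Let $\Delta=2e^z(ze^z-e^z+1)$, which is nonnegative. Subtracting $(1-x^2)(e^z-1)^2$ from both sides reduces the claim to
$$4z^2e^{2z}+(1-x^2)\Delta\le7(e^z-1)^2.$$

If $z\le0$, then $|z|e^z\le1-e^z$. Also $z\le e^z-1$ gives $\Delta\le2(e^z-1)^2$. The left side is therefore at most $6(e^z-1)^2$.

If $z>0$, use $1-x^2\le\frac94-4z$. It suffices to prove that the following function is nonnegative:
$$\begin{aligned}P(z)&=7(e^z-1)^2-4z^2e^{2z}-(\tfrac94-4z)\Delta\\&=(4z^2-\tfrac{25}2z+\tfrac{23}2)e^{2z}+(8z-\tfrac{37}2)e^z+7.\end{aligned}$$
We have $P(0)=0$, and for $k\ge1$,
$$P^{(k)}(0)=2^k\big(k^2-\tfrac{29}4k+\tfrac{23}2\big)+8k-\tfrac{37}2.$$
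For $k=1,\dots,6$ these values are $0,\frac32,-\frac92,-\frac{21}2,\frac{59}2,\frac{571}2$, and all later values are positive. Hence
$$P(z)/z^2\ge\tfrac34-\tfrac34z-\tfrac7{16}z^2+\tfrac16z^3+\tfrac38z^4.$$
Apply $z^4\ge\frac32z^2-\frac9{16}$, then $z^2\ge2z-1$ and $z^3\ge3z-2$. The right side is at least $\frac34-\frac{27}{128}-\frac18-\frac13>0$. ∎

### A.5 Proof of Theorem 6

**Step 1: finiteness of $V$, and the case $J\ge4$.** Scale so that $\sigma=1$. Where $f>0$, define $u(x)$ by
$$f(x)=\tfrac12\sqrt J\,e^{-3/5-u(x)}.$$
Since $f\le\frac12\sqrt J$, we have $u\ge-\frac35$. With $y=x^2/2$, it follows that
$$u^2\le\tfrac9{25}+y^2+(u^2-y^2)\mathbf 1\{u>y\}.$$
If $u=y+r$ with $r>0$, then
$$e^{-u}(u^2-y^2)=e^{-y}e^{-r}(r^2+2yr)\le e^{-x^2/2}\big(4e^{-2}+e^{-1}x^2\big).$$
Now use $V\le\mathbb E\,u(U)^2$, $\mathbb EU^4=1+W$, and $\frac12e^{-3/5}\sqrt{2\pi}\,(4e^{-2}+e^{-1})<0.626$. Integration gives
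$$V\le\tfrac14W+0.61+0.626\sqrt J.$$
In particular, $\rho_f(U)$ is square-integrable for every finite $J$.

If $J\ge4$, this bound is at most $W/4+0.931\sqrt J$. Meanwhile, Lemma 4 gives
$$\frac{(J^2-1)W}4\ge\frac34\cdot\frac{J+1}{J+2}\cdot\Big(\sqrt J-\frac1{\sqrt J}\Big)\sqrt J\ge\frac{15}{16}\sqrt J.$$
Thus $J^2W-4V\ge0.026\sqrt J$, which suffices.

**Step 2: cancellation when $J\le4$.** Put $\nu=(\sqrt J-1)/2\in[0,\frac12]$. Rescale so that the variance and the Fisher information are equal:
$$\sigma^2=I=\sqrt J=1+2\nu.$$
Let $v=\sqrt f$, $w=\sqrt\phi$, $z=\log(v/w)$ and $q=(x^2-1)/2$. Then $\rho_f-(q-2z)$ is constant. Under $f$ we have $\mathbb Eq=\nu$ and $\mathbb Eq^2=JW/4+\nu^2$. Define
$$G=4z^2f+(1-x^2)(2zf-f+\phi)=(4z^2-4qz)f+2q(f-\phi),$$
with $zf=z^2f=0$ where $f=0$. Then
$$V\le\mathbb E(q-2z)^2=\tfrac14JW+\nu^2-2\nu+\int G.$$

Since $f\le\frac12\sqrt I\le2^{-1/2}$, we have $4z\le x^2+\log\pi<x^2+\frac54$. Lemma 5 gives $G\le(8-x^2)(v-w)^2$, and this also holds where $f=0$. With norms in $L^2(dx)$, set
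$$\xi=\|v-w\|^2,\qquad\zeta=\|x(v-w)\|^2.$$
We have shown that
$$V\le\tfrac14JW+\nu^2-2\nu+8\xi-\zeta. \tag{6}$$

**Step 3: Hermite coefficients.** Expand $v=\sum_{k\ge0} c_kh_k$ in the orthonormal Hermite functions, of which the first three are
$$h_0=w,\qquad h_1=xw,\qquad h_2=(x^2-1)w/\sqrt2.$$
The operator $Lv=v'+xv/2$ satisfies $\langle Lv,h_k\rangle=\sqrt{k+1}\,c_{k+1}$. Integration by parts gives
$$\sum_k kc_k^2=\|Lv\|^2=\tfrac14I+\tfrac14\sigma^2-\tfrac12=\nu,\qquad\langle Lv,v\rangle=\tfrac12\mathbb EU=0.$$
Let $p=1-c_0^2$. Since $\xi=2(1-c_0)$, we have $p=\xi-\xi^2/4$.

We first bound $\xi$ crudely. From $c_1=\langle Lv,w-c_0v\rangle$ we get $c_1^2\le\nu p$. Hence $\nu\ge2p-c_1^2\ge(2-\nu)p$, and so $p\le\frac23\nu\le\frac13$. Because $c_0>0$, this implies $c_0\ge\frac23$ and
$$\xi=\frac{2p}{1+c_0}\le\tfrac45\nu. \tag{7}$$

Next, $\int x(v-w)^2=-2c_1$, so Cauchy–Schwarz gives $4c_1^2\le\xi\zeta$. Using $x^2w=h_0+\sqrt2h_2$ and $4w''=\sqrt2h_2-h_0$, we also find
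$$\zeta=2\nu+\xi-2\sqrt2c_2,\qquad 4\|v'-w'\|^2=2\nu+\xi+2\sqrt2c_2.$$
Both quantities are nonnegative, so $8c_2^2\le(2\nu+\xi)^2$. Finally, $\sum kc_k^2\ge3p-2c_1^2-c_2^2$. Combining these three bounds gives
$$3\xi-\tfrac34\xi^2\le\nu+\tfrac12\xi\zeta+\tfrac18(2\nu+\xi)^2.$$
Equivalently,
$$K\xi\le\nu+\tfrac12\nu^2+\tfrac12\xi\zeta,\qquad K=3-\tfrac12\nu-\tfrac78\xi.$$
By (7), $K\ge3-\frac65\nu\ge4\xi$, so $\frac12\xi\zeta\le\frac18K\zeta$. For $\nu\le\frac12$ we conclude that
$$8\xi-\zeta\le\frac{8\nu+4\nu^2}{3-\frac65\nu}\le\tfrac83\nu+3\nu^2. \tag{8}$$

**Step 4: conclusion.** Equations (6) and (8) give
$$V\le\tfrac14JW+\tfrac23\nu+4\nu^2.$$
By Lemma 4 and $J=(1+2\nu)^2$,
$$\tfrac14J(J-1)W\ge\frac{3\nu(1+\nu)(1+2\nu)^2}{3+4\nu+4\nu^2}\ge\nu+\tfrac{11}3\nu^2.$$
After clearing the denominator, the last inequality reads $\frac83\nu^3(2-\nu)\ge0$. Subtracting, we obtain
$$J^2W-4V\ge\tfrac43\nu(1-\nu)\ge\tfrac13\big(\sqrt J-1\big).$$
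This proves the stated bound. If $4V=J^2W$, then $J=1$ and $f$ is Gaussian. Conversely, a Gaussian has $J=1$, $W=2$ and $V=\frac12$. ∎

## Appendix B: Failure Mechanisms for the Matched Loss

### B.1 Nearly discontinuous noise: proof of Proposition 8

For $f(x)=\frac12e^{-|x|}$, the variable $|U|$ is unit exponential and $|\psi|=1$. Thus $J=2$, $W=5$ and $V=1$, and (2) gives $5/16$.

For the second claim, let $U_t=E-1+tZ$, where $E$ is unit exponential and $Z$ is an independent standard normal. Its density $f_t$ is smooth, positive and log-concave. Moreover,
$$0\le\rho_{f_t}''(x)=t^{-2}-t^{-4}\operatorname{Var}(E\mid U_t=x)\le t^{-2},$$
so $f_t$ is regular.

As $t\to0$, we have $W\to8$, and $f_t$ converges pointwise, away from $-1$, to the centered exponential density. That density has varentropy one. Fatou's lemma applied to
$$V=\tfrac12\iint\big(\log f_t(x)-\log f_t(y)\big)^2f_t(x)f_t(y)\,dx\,dy$$
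gives $\liminf V\ge1$. Finally,
$$\big|\sqrt{f_t(x)}-\sqrt{f_t(y)}\big|^2\le\tfrac14I\,|x-y|,$$
and the limiting density has a jump, so $I\to\infty$. Since the variance tends to one, $W/(4J^2V)\to0$. ∎

### B.2 Oscillating noise: proof of Proposition 9

With two vertices, the top-down recursion errs when the sample mean of $D=\rho(X_2)-\rho(X_1)$ is negative. Ties have probability zero for the losses below. By Chernoff's theorem (1952), the $n$th root of the error probability converges to $\inf_{t\ge0}\mathbb Ee^{-tD}$.

Define
$$k_t(x_1,x_2)=\phi(x_1)\,\phi(x_2-bx_1)\,e^{-t(x_2^2-x_1^2)/2}.$$
Its integral is
$$M(t)=(1+b^2t-t^2)^{-1/2}$$
between the roots $t_-<0<t_+$ of the quadratic, and is infinite for $t\ge t_+$. The minimum $M_*$ is attained at $t=b^2/2>1$. We can therefore choose $\alpha\in(0,1)$ with $(1-\alpha)M(1)>M_*$.

Let $m(y)=1+\alpha\cos y$ and
$$f_\omega(x)=\frac{\phi(x)\,m(\omega x)}{1+\alpha e^{-\omega^2/2}}.$$
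This density is smooth, symmetric and regular.

For a continuous almost periodic function $H$ on $\mathbb R^2$ with mean $\overline H$, we have
$$\int k_t(x)H(\omega x)\,dx\to M(t)\,\overline H\qquad(\omega\to\infty,\ t_-<t<t_+).$$
This follows from the Riemann–Lebesgue lemma for trigonometric polynomials, and then by uniform approximation. Under $f_\omega$, the transform $\mathbb Ee^{-tD}$ therefore tends to $M(t)$ for least squares. For the matched loss it tends to $M(t)\Gamma(t)$, where $\Gamma(t)$ is the mean of
$$m(y_1)^{1-t}\,m(y_2)^t\,m(y_2-by_1).$$

We have $\Gamma(0)=\Gamma(1)=1$. The function $\Gamma$ is strictly convex, because $\Gamma''$ is the mean of a nonnegative, nonzero almost periodic function. Hence $\Gamma>1$ on $(1,t_+)$. On $[0,1]$ we have $\Gamma\ge1-\alpha$ and $M\ge M(1)$. It follows that $M\Gamma>M_*$ throughout $[0,t_+)$.

The matched transforms are infinite for $t\ge t_+$. On $[0,t_+)$ they are bounded below by a fixed positive multiple of $M$, so their infima are attained in a fixed compact subinterval. Being convex on $(t_-,t_+)$, they converge uniformly on that subinterval. Their infima thus converge to a number larger than $M_*$.

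For least squares, evaluating at $t=b^2/2$ shows that the limit superior of the infima is at most $M_*$. Any sufficiently large $\omega$ proves the claim. ∎

### B.3 Perturbing the loss: proof of Proposition 10

For $\rho_f$, the difference between the two sides of (3) is at least $c\min(1,|a|^2)$ for some $c>0$. This follows near zero from (5), at infinity from the slab bound in A.1, and elsewhere by compactness. For smooth compactly supported $g$, the corresponding difference has absolute value at most $C\min(1,|a|^2)$, because the noise is centered. Hence $\rho_f+tg$ is admissible for small $|t|$.

Suppose that no such perturbation increases $\mathcal E^{\rm TD}$. Differentiating $\log\mathcal E^{\rm TD}(\rho_f+tg)$ at $t=0$ gives
$$\frac{\mathbb E[g'(U)\psi(U)]}{I}=\frac{\operatorname{Cov}(g(U),\rho_f(U))}{V}\qquad\text{for every such }g.$$
With $\kappa=I/V$ and $h=\mathbb E\rho_f(U)$, this says that
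$$f''=\kappa(\rho_f-h)f$$
in the sense of distributions. The right side is continuous, so $f\in C^2$. This is the stationary logarithmic Schrödinger equation, whose Gaussian solutions go back to Białynicki-Birula and Mycielski (1976). In one dimension we can integrate it directly.

Multiplying by $2f'$ shows that $f'^2-\kappa f^2(\rho_f-h+\frac12)$ is constant. The constant is zero, because $f$ vanishes at infinity and $f'$ is integrable. Therefore
$$\rho_f''=(f'/f)^2-f''/f=\kappa/2.$$
So $f$ is Gaussian, contrary to the assumption. ∎
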